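\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{proper}{Property}
\newtheorem{asum}{Assumption}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{The price of gaming in incentive-based demand response when load can move between meters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Demand response (DR) programs with self-reported baselines deter gaming by calling each consumer with a small probability. This protection can fail when load is moved from the called meters to the others. In this paper, the least overpayment at which a firm reduction can then be bought is studied over all mechanisms. Consumers are risk neutral and know their baselines, for which the aggregator has no upper bound. Their private concave utilities have a kink at the baseline, and each site can shed a block of common size at no more than the incentive price. The ownership of the meters and the convex set of possible load movements are hidden. A contract with one report per meter is shown to be individually rational and, with ties broken in its favor, to deliver the reduction for every such set. For any program whose overpayment without movements is bounded, there is a call rule under which this contract has no larger worst-case overpayment, simultaneously on all sets that let each reading vary by at most one block. For convex families of load-shifting networks, the contract is worst-case optimal with no restriction on the link capacities. On networks among the participating meters, the least overpayment is given by a random minimum cut. Closed formulas and complexity results follow.
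\end{abstract}

\end{frontmatter}

\section{Introduction}

Incentive-based DR pays consumers for energy that they do not use. The payment is measured from a baseline that cannot be observed, so part of the paid reduction may be illusory. This problem is analyzed in \citep{Chao2011,ChaoDePillis2013}, and empirical evidence of it is given in \citep{ChenKleit2016}.

One answer is to let consumers report their own baselines and to call only a random subset of them. In \citep{Vuelvas2018}, which is the starting point of this paper, an uncalled consumer must buy the baseline that he reported. With quadratic utility, the report becomes truthful as the probability of call tends to zero. The aggregator is left with the task of drawing a subset that meets the requirement of the system operator (SO). In \citep{Muthirayan2020a}, utilities are piecewise linear, truthfulness is exact below a threshold probability, and a lower bound on cost is given for mechanisms with linear rewards and penalties. In \citep{Muthirayan2020b}, uncalled consumers face a smooth two-sided penalty. In \citep{Satchidanandan2022}, random baselines are elicited over many days. In addition, \citet{Astier2021} show that an incentive-compatible rebate is equivalent to a form of critical peak pricing.

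In these designs, every meter is a separate decision maker whose load stays in place. However, a firm may hold several meters, a fleet may charge at several depots, and computing jobs may migrate between sites. The market effects of strategic spatial shifting are studied in \citep{Brenner2026}, and the use of batteries against existing baseline rules in \citep{Ellman2019}. Hidden trades are also a classical obstacle in mechanism design \citep{Hammond1987}. Random calls are particularly exposed to them, because a small probability of call almost guarantees that the partner of a called meter is not called. To the author's knowledge, the literature does not determine which contract is best in this situation, or how much overpayment is unavoidable.

In this paper, these two questions are addressed for risk-neutral consumers who know their baselines, whose concave utilities have a kink there, and whose sites can each shed a block of $w$ kWh at the incentive price. The aggregator knows no upper bound on the baselines. The contributions are the following:
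\begin{itemize}
\item A contract with one report per meter is proposed. It is individually rational and, with favorable tie-breaking, delivers the required reduction for every ownership structure and every compact convex set of load movements. Its overpayment is bounded by an explicit minimax value (Theorem \ref{thm:contract}).
\item No program does better, provided that movements let each reading vary by at most $w$. Any program whose overpayment without movements is bounded is matched by the contract, with a single call rule, on all such sets at once (Theorem \ref{thm:dominance}). The comparison includes programs that ask for marginal utilities, adapt the calls to the reports, or reward the disclosure of partners.
\item For convex families of networks, the contract is worst-case optimal for arbitrary capacities (Theorem \ref{thm:convex}). On a known network among the participating meters, the best choice of whom to call is a fractional graph partitioning problem. Exact values are also obtained for several kinds of hidden network (Corollaries \ref{cor:map}--\ref{cor:groups}).
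\end{itemize}
The lower bounds build on the imitation and envelope arguments of mechanism design \citep{Myerson1981,Milgrom2002}.

Section 2 gives the setting and Section 3 states the problem. The contract is defined in Section 4, and the consumer's choices are derived in Section 5. Section 6 presents the optimality results. An example, a discussion and the conclusions follow in Sections 7 to 9. The longer proofs are in the appendices.

\section{Setting}

The program covers a set $\mathcal I=\{1,\dots,n\}$ of meters. The retail price is $p$ and the incentive price is $p_2>0$. Behind meter $i$ there is a site with utility $G_i$ and payoff $U_i(q)=G_i(q)-pq$, which is maximized at the baseline $b_i$.

\begin{defn}
The true reduction $x_i$ is the baseline minus the energy that site $i$ uses, wherever that energy is metered. Its loss is $\ell_i(x_i)=U_i(b_i)-U_i(b_i-x_i)$. It is defined for $x_i\le\bar x_i$, the rest of the load being critical.
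\end{defn}

The aggregator knows $w>0$ and $p_1\in(0,p]$. About the sites, it knows only the following properties.

\begin{proper}\label{P1}
$\ell_i$ is continuous, convex and nonnegative, and $\ell_i(0)=0$.
\end{proper}
\begin{proper}\label{P2}
The slope of $\ell_i$ is at most $-p_1$ on $(-\infty,0)$. That is, each kWh above the baseline loses at least $p_1$.
\end{proper}
\begin{proper}\label{P3}
$w\le\bar x_i<\infty$, and the slope of $\ell_i$ is at most $p_2$ on $(0,w)$.
\end{proper}

A consumer who is satiated at the baseline, as in \citep{Muthirayan2020a}, has $p_1=p$. Property \ref{P2} excludes the quadratic utility of \citet{Vuelvas2018}. With that utility, curvature $\gamma$ and probability of call $\rho$, their interior solution has a reduction $p_2/\gamma$ when called and an increase $\rho p_2/(\gamma(1-\rho))$ otherwise, so the expected net reduction is zero.

\begin{asum}
Baselines are private and may take any sufficiently large values. Critical loads are large enough that the sign of a meter reading is never a constraint.
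\end{asum}

\begin{defn}
The meters are partitioned among risk-neutral owners. An owner $K\subseteq\mathcal I$ is a consumer or a cartel with side payments. He has a compact convex set $B_K\subset\mathbb R^K$ of costless load movements, with $0\in B_K$. If he chooses reductions $x$ and a movement $v\in B_K$, his meters read
\[
q_i=b_i-x_i-v_i .
\]
The movement set is $B=\prod_KB_K$. Its swing is $\max_i\max_{v,v'\in B}(v_i-v_i')$.
\end{defn}

If $\sum_iv_i\neq0$, the difference is drawn through meters outside the program at the price $p$. Therefore, a movement changes neither the system load nor the owner's total retail bill.

\begin{defn}
A network is a family of capacities $c_{ij}=c_{ji}\ge0$ on pairs from $\mathcal I\cup\{0\}$, where $0$ stands for the outside meters. Its movement set is
\[
B(c)=\Big\{v:\ v_i=\sum_jf_{ij}\ \text{for some } f_{ij}=-f_{ji} \text{ with } |f_{ij}|\le c_{ij}\Big\}.
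\]
The degree of meter $i$ is $\sum_jc_{ij}$. The network is closed if $c_{i0}=0$ for all $i$. For $T\subseteq\mathcal I$, $c(\partial T)$ is the total capacity between $T$ and $\mathcal I\setminus T$.
\end{defn}

The swing of a network is twice its largest degree. As an argument of a function, $c$ stands for $B(c)$.

\section{Problem statement}

The SO requires a true net reduction of $mw$, where $m\ge1$ is an integer. Let
\[
\rho^*=\frac{p_1}{p_1+p_2}.
\]
For $p_1=p$, this is the threshold probability found in \citep{Vuelvas2018,Muthirayan2020a}.

\begin{asum}\label{A:m}
$m\le\rho^*n$.
\end{asum}

Step 2 of \ref{app:dom} shows that without Assumption \ref{A:m} the overpayment is unbounded, even if no load can move.

A \emph{scenario} specifies the baselines, the losses, the owners and their movement sets. Each owner knows his own part, and the aggregator observes none of it. A \emph{program} is any randomized protocol of the following form. The aggregator and the meters exchange messages. Then the event takes place and all readings are produced. Finally, meter $i$ receives a transfer $P_i$, of either sign, apart from its retail bill. The transfer may depend on all messages, random draws and readings. The payoff of owner $K$, relative to the absence of DR, is $\E\sum_{i\in K}[P_i-\ell_i(x_i)]$.

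\begin{defn}
Let $\mathcal B$ be a family of movement sets that includes $\{0\}$. A program, together with a strategy for each owner as a function of his private data, is admissible on $\mathcal B$ if the following hold in every scenario with $B\in\mathcal B$:
\begin{enumerate}
\item each owner's strategy is a best response to those of the others;
\item each owner's payoff is finite and nonnegative (individual rationality);
\item $\sum_ix_i\ge mw$ almost surely (firm delivery).
\end{enumerate}
\end{defn}

\begin{defn}
The overpayment is $\E\sum_i(P_i-p_2x_i)$, the amount paid in excess of $p_2$ per true kWh. Its supremum over the scenarios with movement set $B$ is denoted by $\Omega(B)$.
\end{defn}

The problem is to find the admissible programs with the least $\Omega$. All lower bounds use sites with the loss
\[
\lambda(x)=\max(p_2x,\,-p_1x).
\]
Since $\lambda(x)\ge p_2x$, any scenario made of such sites satisfies
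\begin{equation}\label{eq:rent}
\text{overpayment}\ \ge\ \text{sum of the owners' payoffs}.
\end{equation}

A small probability of call does not solve the problem. In \citep{Vuelvas2018}, a meter reports a baseline $\hat b_i$ and a reduced consumption $\hat q_i$. Its transfer is $p_2(\hat b_i-q_i)_+-p_2|q_i-\hat q_i|$ if it is called, and $-p(\hat b_i-q_i)_+$ otherwise.

\begin{prop}\label{prop:old}
Let that contract call $m$ meters uniformly at random. Let all losses be $\lambda$, and let the network be closed with all degrees equal to $\Delta$. If the owners behave optimally, the overpayment is at least $p_2\Delta m(1-2m/n)$.
\end{prop}

\begin{proof}
Consider the reports $\hat b_i=b_i$ and $\hat q_i=b_i-w-\Delta$. A called site sheds $w$ and saturates its links towards uncalled meters, which have some total capacity $a_i$. It gains $p_2(2a_i-\Delta)$, and the uncalled meters pay no penalty. Given that $i$ is called, the mean of $a_i$ is $\Delta(n-m)/(n-1)\ge\Delta(1-m/n)$. Optimal behavior earns at least as much, and (\ref{eq:rent}) applies.
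\end{proof}

\section{Contract based on correlated calls}

Let $\mathcal S=\{S\subseteq\mathcal I:|S|\ge m\}$.

\begin{defn}
A call rule is a probability law $\mu$ on $\mathcal S$ such that $\mu(i\in S)\le\rho^*$ for every $i$. The uniform rule draws exactly $m$ meters uniformly at random.
\end{defn}

\begin{defn}\label{def:pay}
A meter that reports $\hat b_i$ and reads $q_i$ receives $P_i=\tau_i(S,\hat b_i-q_i)$, where
\[
\tau_i(S,y)=\begin{cases}p_2y& i\in S,\\ \min(p_2y,\,-p_1y)& i\notin S.\end{cases}
\]
\end{defn}

The aggregator announces the prices and the call rule. Then the contract runs in two stages.

\noindent\textbf{Stage 1)} Each meter reports a baseline $\hat b_i$.

\noindent\textbf{Stage 2)} The aggregator draws $S$ from $\mu$, independently of the reports, and publishes it. The owners choose their reductions and movements, and the transfers are made.

For $p_1=p$, the total bill of a meter is
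\[
p\hat b_i+(p+p_2)(q_i-\hat b_i)_+-\one_{i\in S}\,(p+p_2)(\hat b_i-q_i)_+ .
\]
The consumer buys his baseline, as in \citep{Chao2011,Vuelvas2018}. He pays $p+p_2$ for any excess and, if called, sells back the unused part at that price. With respect to \citep{Vuelvas2018}, the second report is dropped, a surcharge on the excess is added, and the joint law of the calls becomes a design variable.

\section{Consumer's optimal choices}

The payoff of an owner does not depend on what other owners do. He selects reports $\hat b_i$ and a plan $(x(S),v(S))_{S\in\mathcal S}$ to maximize
\begin{equation}\label{eq:owner}
\E\sum_{i\in K}\big[\tau_i\big(S,\hat b_i-b_i+x_i(S)+v_i(S)\big)-\ell_i(x_i(S))\big].
\end{equation}

\subsection{Second stage of the decision}

Let $\sigma_i(S)=p_2$ for $i\in S$ and $\sigma_i(S)=-p_1$ for $i\notin S$. The condition $\mu(i\in S)\le\rho^*$ is equivalent to $\E\sigma_i\le0$. During the event, a meter faces the least favorable price in an interval:
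\begin{equation}\label{eq:envelope}
\tau_i(S,y)=\min\{\pi y:\ \sigma_i(S)\le\pi\le p_2\}.
\end{equation}

\begin{defn}
A fair price for meter $i$ is a function $\pi_i$ on $\mathcal S$ with $\sigma_i(S)\le\pi_i(S)\le p_2$ and $\E\pi_i=0$. The set of vectors $\pi=(\pi_1,\dots,\pi_n)$ of fair prices is $\Pi_\mu$.
\end{defn}

The set $\Pi_\mu$ is compact and convex. With $\rho_i=\mu(i\in S)$, it contains
\begin{equation}\label{eq:simple}
\pi_i(S)=p_2\ \text{ if } i\in S,\qquad \pi_i(S)=-\frac{p_2\rho_i}{1-\rho_i}\ \text{ if } i\notin S .
\end{equation}

\subsection{First stage of the decision}

For a given plan, the choice of a report is a newsvendor problem. Its dual form is as follows.

\begin{lem}\label{lem:report}
For any readings $q_i(S)$,
\[
\max_{\hat b_i}\ \E\,\tau_i(S,\hat b_i-q_i(S))=\min_{\pi_i\ \mathrm{fair}}\ \E[-\pi_i(S)q_i(S)],
\]
and the maximum is attained in $[\min_Sq_i(S),\max_Sq_i(S)]$.
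\end{lem}

\begin{proof}
By (\ref{eq:envelope}), every report and every fair price satisfy $\E\tau_i\le\E[\pi_i(\hat b_i-q_i)]=\E[-\pi_iq_i]$. The function $\hat b_i\mapsto\E\tau_i$ is concave and piecewise linear. Its slope is $p_2$ to the left of the stated interval and $\E\sigma_i\le0$ to the right, so it has a maximizer in the interval. At that point, there are supergradients $\pi_i(S)$ of the terms $\tau_i(S,\cdot)$ with $\E\pi_i=0$. Each of them attains the minimum in (\ref{eq:envelope}), which gives equality.
\end{proof}

\subsection{Contract properties}

Lemma \ref{lem:report} says that any plan is paid at the fair prices that are worst for it. This motivates the central quantity of the paper:
\begin{equation}\label{eq:R}
R_\mu(B)=\min_{\pi\in\Pi_\mu}\ \E\max_{v\in B}\ \pi(S)\cdot v .
\end{equation}

\begin{thm}\label{thm:contract}
For every call rule and every scenario satisfying Properties \ref{P1}--\ref{P3}, each owner has an optimal strategy for (\ref{eq:owner}) with $x_i\ge w$ at the called sites and $x_i\ge0$ at the others. With these strategies, the contract is admissible on the family of all movement sets, and
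\[
\Omega(B)\le R_\mu(B).
\]
If the slope inequalities in Properties \ref{P2} and \ref{P3} are strict, the same holds for all optimal strategies. For an owner without movements, it is optimal to report $\hat b_i=b_i$ and to consume $b_i$ when not called.
\end{thm}

The proof is in \ref{app:contract}. The contract does not use the ownership, the movement set or the marginal utilities.

\section{Optimality among all programs}

The main result is the converse of Theorem \ref{thm:contract}. It is proved in \ref{app:dom}.

\begin{thm}\label{thm:dominance}
In the setting of Section 2, consider any program that is admissible on a family $\mathcal B$ and has $\Omega(\{0\})<\infty$. Then there is one call rule $\mu$ such that
\[
\Omega(B)\ge R_\mu(B)\qquad\text{for every }B\in\mathcal B\text{ with swing at most }w .
\]
\end{thm}

Consequently, on a family of sets with swing at most $w$, finite bounds $\Omega(B)\le r(B)$ can be guaranteed if and only if $r\ge R_\mu$ on that family for some call rule. Whether the aggregator takes the worst case over $B$ or averages with a prior, it loses nothing by using the contract. Only the call rule remains to be chosen.

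For a network, with $\pi_0=0$,
\begin{equation}\label{eq:h}
\max_{v\in B(c)}\pi\cdot v=h_c(\pi):=\sum_{\{i,j\}}c_{ij}|\pi_i-\pi_j| .
\end{equation}
Let $\Phi(c)=\min_\mu R_\mu(c)$. The next theorem has no restriction on the swing. Its proof, including the attainment of the minima, is in \ref{app:convex}.

\begin{thm}\label{thm:convex}
In the setting of Section 2, let $\mathcal C$ be a compact convex set of networks that contains the zero network. Among all programs admissible on $\mathcal C$, the least value of $\sup_{c\in\mathcal C}\Omega(c)$ is $\max_{c\in\mathcal C}\Phi(c)$. The contract attains it with a suitable call rule.
\end{thm}

\subsection{Least overpayment on networks}

The proofs for this subsection are in \ref{app:cor}. The \emph{value} of a family of networks is the least worst-case overpayment among all programs admissible on it.

\begin{prop}\label{prop:cut}
For a closed network, $R_\mu(c)=(p_1+p_2)\min\E\,c(\partial T)$. The minimum is over random sets $T\supseteq S$ such that $\Prob(i\in T)=\rho^*$ for all $i$.
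\end{prop}

First, suppose that the aggregator has a map of the links that may exist. Define the sparsest cut ratio
\[
\phi(c)=\min_{0<|T|<n}\frac{n\,c(\partial T)}{|T|(n-|T|)} .
\]

\begin{cor}\label{cor:map}
Let $c$ be a closed network with arbitrary capacities. The value of $\{c':0\le c'\le c\}$ is
\begin{equation}\label{eq:Phi}
\Phi(c)=(p_1+p_2)\min\big\{\E\,c(\partial T):\ |T|\ge m,\ \Prob(i\in T)=\rho^*\ \forall i\big\}.
\end{equation}
\begin{enumerate}
\item[(a)] $\Phi(c)\ge p_2m\,\phi(c)$.
\item[(b)] If the degrees are at most $\Delta$, then $\Phi(c)/(p_1+p_2)$ is $O(\Delta\log n)$ on trees and $O(\Delta\sqrt n)$ on planar networks.
\item[(c)] Computing $\Phi(c)$ is NP-hard. For rational data, a call rule with $R_\mu(c)\le O(\log n)\,\Phi(c)$ can be found in polynomial time.
\end{enumerate}
\end{cor}

Thus, for bounded degrees and $m$ proportional to $n$, the overpayment per required kWh vanishes on planar networks. On expanders, where $\phi$ is bounded below, no program can make it vanish. Next, suppose that there is no map.

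\begin{cor}\label{cor:degree}
For every $\Delta>0$, the value of the closed networks with degrees at most $\Delta$ is $p_2\Delta m\,n/(n-1)$. If links to outside meters are allowed, it is $2p_2\Delta m$.
\end{cor}

\begin{cor}\label{cor:groups}
Consider the closed networks with degrees at most $\Delta$ whose connected components have at most $k$ meters, where $2\le k\le n$. If $\Delta\le w/2$ and $k$ divides $n$, their value is $(p_1+p_2)\,n\Delta\,\theta_k$, where
\[
\theta_k=\frac1{k-1}\sum_{j=0}^{k-2}\big(1-\rho^*-F_j\big)_+,\qquad
F_j=\sum_{s=0}^{j}\frac{\binom{k-1}{s}\binom{n-k}{m-s}}{\binom nm}.
\]
For every $\Delta>0$, and without the divisibility condition, the value is zero if and only if $\binom{n-k}{m}/\binom nm\ge p_2/(p_1+p_2)$.
\end{cor}

The uniform rule attains the values in Corollaries \ref{cor:degree} and \ref{cor:groups}. The last result compares the same network with and without a map.

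\begin{cor}\label{cor:ring}
Let the possible links form a ring through all meters, each with capacity at most $\kappa\le w/4$. If the order of the meters is known, the value is at most $2(p_1+p_2)\kappa$. If it is unknown, the value is at least $\frac12p_2\kappa\lfloor n/k\rfloor$, where $k=\lceil\frac nm\ln\frac2{1-\rho^*}\rceil$.
\end{cor}

For large $m$, the second bound is of order $\kappa m$, however small the probability of call $m/n$ is.

\section{Illustrative example}

The prices are taken from \citep{Vuelvas2018}: $p=0.26$ and $p_2=0.30$ \$/kWh. Let $p_1=p$, so that $\rho^*=13/28$. Let $w=6$ kWh, $\Delta=3$ kWh and $m/n=0.1$. Table \ref{tab} shows the value as a percentage of $p_2mw$, the cost of the required reduction at the incentive price. The entries are the limits of the formulas above as $n\to\infty$. In particular, $F_j$ tends to $0.9$ times the distribution function of a binomial variable with parameters $k-1$ and $0.1$.

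\begin{table}[ht]
\centering
\begin{tabular}{lr}
\toprule
What is known about the network & Least overpayment\\
\midrule
Closed, planar, with a map & 0\%\\
Closed, hidden groups of at most 5 meters & 0\%\\
Closed, hidden groups of at most 6 meters & 0.8\%\\
Closed, hidden groups of at most 10 meters & 19.4\%\\
Closed, hidden groups of at most 20 meters & 28.1\%\\
Closed, nothing else & 50\%\\
Links to outside meters are possible & 100\%\\
\bottomrule
\end{tabular}
\caption{\label{tab} Least worst-case overpayment over all programs.}
\end{table}

By Proposition \ref{prop:old}, the contract of \citet{Vuelvas2018} overpays at least 40\% in the worst case with these data, even when the meters are linked only in pairs. The proposed contract overpays nothing up to groups of five, and it does not need to know who belongs to them.

\section{Discussion}

The role of the surcharge can be seen in (\ref{eq:envelope}). An uncalled meter pays $p_2$ extra for load beyond its report, which cancels the reward of the called partner. To make room for that load, the owner must inflate the report, and this costs $p_1$ per kWh whenever none of his meters is called. Hence, what matters is the probability that a whole group is touched by the call. A lottery over linear prices, with mean $p$ at every meter, cannot reproduce this effect. If some meter always faces $p+p_2$, then some pair of meters sometimes faces different prices, and a hidden link between them is profitable.

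The results have several limits. Baselines are assumed to be known to their owners, and the blocks are equal. Individual rationality holds in expectation and for an owner as a whole. The set of covered meters is given, so an owner cannot withdraw only some of his meters; Corollary \ref{cor:degree} shows how costly uncovered meters are. The criterion values every true kWh at $p_2$, including those beyond the requirement, and it does not try to recover the surplus of cheap sites. Finally, the exact optimum is not determined in general for nonconvex families with swing above $w$, although the guarantee of Theorem \ref{thm:contract} still holds there.

The unbounded range of baselines is used in Theorem \ref{thm:dominance} only to exclude programs that accept some overpayment to consumers without movements. If $\Omega(\{0\})=0$, the proof works with $N=1$ and needs only a range of width $2w$ for each baseline.

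\section{Conclusions}

In this paper, a DR contract with self-reported baselines was designed for consumers with kinked concave utilities who can move load between meters. It asks for one number per meter and guarantees voluntary participation and firm delivery. No program has a smaller worst-case overpayment when the swing is at most one block, or when the possible networks form a convex family. In these cases, the design problem reduces to the joint law of the calls, and on closed networks its value is given by a random minimum cut.

Future work could address uncertain baselines, the choice of which meters to enroll, and large hidden movements in nonconvex families.

\appendix

\section{Proof of Theorem \ref{thm:contract}}\label{app:contract}

\begin{proof}
Fix an owner $K$ and let
\[
L(x,v;\pi)=\E\sum_{i\in K}\big[\pi_i(x_i+v_i)-\ell_i(x_i)\big].
\]
By Lemma \ref{lem:report} and $\E[\pi_ib_i]=0$, a plan with its best reports earns $\min_{\pi\in\Pi_\mu}L(x,v;\pi)$. A randomized strategy earns an average of the payoffs of pure ones.

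Let $X$ be the set of plans with $w\one_{i\in S}\le x_i(S)\le\bar x_i$ and $v(S)\in B_K$. It is compact and convex. The function $L$ is continuous, concave in the plan and affine in $\pi$. By the minimax theorem, it has a saddle point $(x^*,v^*;\pi^*)$ on $X\times\Pi_\mu$.

Take any plan $(x,v)$ and set $\tilde x_i(S)=\max(x_i(S),w\one_{i\in S})$. By Properties \ref{P2} and \ref{P3}, the function $t\mapsto\pi_i^*(S)t-\ell_i(t)$ is nondecreasing for $t\le w\one_{i\in S}$. Therefore,
\[
\min_\pi L(x,v;\pi)\le L(x,v;\pi^*)\le L(\tilde x,v;\pi^*)\le L(x^*,v^*;\pi^*)=\min_\pi L(x^*,v^*;\pi).
\]
So $(x^*,v^*)$ is optimal among all plans. With strict slopes, the second inequality is strict unless $x=\tilde x$ almost surely, so every optimal plan satisfies the bounds that define $X$ almost surely.

The plan $x=v=0$ with true reports earns zero, which gives individual rationality. Delivery is firm because $\sum_ix_i^*\ge w|S|\ge mw$. For any $\pi\in\Pi_\mu$, (\ref{eq:envelope}) and $\E\pi_i=0$ give
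\[
\E\sum_iP_i\le\E\sum_i\pi_i(x_i^*+v_i^*)\le p_2\,\E\sum_ix_i^*+\E\max_{v\in B}\pi\cdot v ,
\]
where the last step uses $x^*\ge0$ and $\pi_i\le p_2$. Minimizing over $\pi$ yields $\Omega(B)\le R_\mu(B)$.

Finally, let $B_K=\{0\}$ and take the prices (\ref{eq:simple}). The price of an uncalled meter lies in $[-p_1,0]$, so $\pi_it-\ell_i(t)\le0$ for all $t$. Hence no strategy earns more than $\sum_{i\in K}\rho_i\max_t[p_2t-\ell_i(t)]$. True reports, with $x_i=0$ when not called and a maximizing $t$ when called, attain this amount.
\end{proof}

\section{Proof of Theorem \ref{thm:dominance}}\label{app:dom}

\begin{proof}
A call rule is first extracted from the way in which the program treats consumers without movements. Then an owner with movements imitates those consumers.

\emph{Step 1: reference scenarios.} In the reference scenario at $b$, every meter has its own owner, $B=\{0\}$, the baselines are $b$, and every site has loss $\lambda$ and $\bar x_i=w$. Let $u_i(b)$ be the payoff of owner $i$ and let $M=\Omega(\{0\})$. By individual rationality and (\ref{eq:rent}), $0\le u_i(b)\le M$.

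Write the random reduction $x=b-q$ as $x^+-x^-$, with $x^+$ and $x^-$ its positive and negative parts. By firm delivery, $x^+/w$ lies in the polytope
\[
Q=\Big\{a\in[0,1]^n:\ \sum_ia_i\ge m\Big\}.
\]
Since $m$ is an integer, the vertices of $Q$ are the indicator vectors of the sets in $\mathcal S$. Fix a triangulation of $Q$ that uses only these vertices, and draw $S\in\mathcal S$ with the barycentric weights of $x^+/w$. Then
\begin{equation}\label{eq:round}
\E[w\one_{i\in S}\mid q]=x_i^+ .
\end{equation}
Let $\mu_b$ be the law of $S$. This set is a device of the proof, and the program need not call anyone explicitly.

\emph{Step 2: the call rule.} Let $e_i$ be the $i$th unit vector. In the reference scenario at $b-we_i$, owner $i$ can send the messages and produce the reading that he would with baseline $b_i$. The other strategies are the same as at $b$, so his expected transfer is the same. His reduction is $x_i-w\le0$, and
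\[
\lambda(x_i)-\lambda(x_i-w)=(p_1+p_2)x_i^+-p_1w .
\]
As his actual strategy is a best response,
\[
u_i(b-we_i)-u_i(b)\ge(p_1+p_2)\,w\,\big(\mu_b(i\in S)-\rho^*\big).
\]
Fix a large vector $b^0$, and let $\mu^N$ be the average of $\mu_b$ over the grid $b^0+w\{1,\dots,N\}^n$. The left side telescopes along each grid line in direction $i$. Therefore,
\[
\mu^N(i\in S)\le\rho^*+\frac{M}{(p_1+p_2)wN}.
\]
Since $\mathcal S$ is finite, a subsequence of $\mu^N$ converges. Its limit $\mu$ is a call rule. In particular, $m\le\E_\mu|S|\le\rho^*n$.

\emph{Step 3: a manipulation.} Let $B\in\mathcal B$ have swing at most $w$. Let $K$ be the set of coordinates on which $B$ is not identically zero. If $K$ is empty, then $R_\mu(B)=0\le M$. Otherwise, the minimax theorem and Lemma \ref{lem:report}, applied with $q_i=-v_i$, give
\[
R_\mu(B)=\max_{v(\cdot)\in B^{\mathcal S}}\ \min_{\pi\in\Pi_\mu}\E_\mu[\pi\cdot v]
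=\max_{v(\cdot),\,z}\ \E_\mu\sum_i\tau_i\big(S,z_i+v_i(S)\big).
\]
By the same lemma, there is a maximizer with $-z_i\in[\min_Sv_i(S),\max_Sv_i(S)]$. Put $g(S)=z+v(S)$. Then $|g_i(S)|\le w$ for all $S\in\mathcal S$, and $z_i=g_i=0$ outside $K$. Moreover,
\begin{equation}\label{eq:identity}
\lambda\big(w\one_{i\in S}-g_i(S)\big)=p_2w\one_{i\in S}-\tau_i(S,g_i(S)).
\end{equation}
For $i\in S$ this holds because $w-g_i\ge0$. For $i\notin S$ it reads $\max(-p_2g_i,p_1g_i)=-\min(p_2g_i,-p_1g_i)$.

\emph{Step 4: imitation.} Fix a grid point $b$. Consider the scenario in which one owner holds $K$, the movement set is $B$, and the sites in $K$ have baselines $b_i-z_i$, loss $\lambda$ and $\bar x_i=2w$. The other meters are as in the reference scenario at $b$.

This owner can run the reference strategies of the meters in $K$, which prescribe messages and readings $q_K$. The joint law of all messages, readings and transfers is then that of the reference scenario. To produce $q_K$, he uses the movement $\bar v=\E[v(S)\mid q_K]$, which is feasible by convexity. Let $x_i=b_i-q_i$ still denote the reference reduction. By (\ref{eq:round}), the true reduction at $i\in K$ is
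\[
x_i'=b_i-z_i-q_i-\bar v_i=\E\big[w\one_{i\in S}-g_i(S)\,\big|\,q_K\big]-x_i^-\le2w ,
\]
so it is feasible as well. The function $\lambda$ is convex and subadditive. Together with (\ref{eq:round}) and (\ref{eq:identity}), this gives
\[
\E\lambda(x_i')\le\E\big[p_2x_i^++p_1x_i^-\big]-\E_{\mu_b}\tau_i(S,g_i(S))=\E\lambda(x_i)-\E_{\mu_b}\tau_i(S,g_i(S)).
\]
Hence the owner earns at least $\sum_{i\in K}u_i(b)+\E_{\mu_b}\sum_i\tau_i(S,g_i(S))$. The $u_i(b)$ and the payoffs of the other owners are nonnegative, so (\ref{eq:rent}) yields
\[
\Omega(B)\ge\E_{\mu_b}\sum_i\tau_i(S,g_i(S)).
\]
The function $g$ does not depend on $b$. Averaging over the grid and passing to the limit along the subsequence gives $\Omega(B)\ge R_\mu(B)$.
\end{proof}

\section{Proof of Theorem \ref{thm:convex}}\label{app:convex}

\begin{proof}
\emph{Step 1: upper bound.} Put $y(S)=\mu(S)\pi(S)$. Call rules with fair prices correspond to the polytope of pairs $(\mu,y)$ in which $\mu$ is a probability law on $\mathcal S$,
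\[
\mu(S)\sigma_i(S)\le y_i(S)\le\mu(S)p_2,\qquad \sum_Sy(S)=0 .
\]
It is nonempty by Assumption \ref{A:m}. The function $\E h_c(\pi)=\sum_Sh_c(y(S))$ is continuous, convex in $(\mu,y)$ and linear in $c$. Its minimum over the polytope is $\Phi(c)$. By the minimax theorem, one pair $(\mu,y)$ keeps it at most $\max_{c\in\mathcal C}\Phi(c)$ on all of $\mathcal C$. Theorem \ref{thm:contract} then gives the upper bound.

It remains to prove that every admissible program has $\Omega(c)\ge\Phi(c)$ for each $c\in\mathcal C$.

\emph{Step 2: prices above $p_2$ do not help.} Let $\mu$ be a law on $\mathcal S$, and let $\pi_i\ge\sigma_i$ have mean zero, with no upper bound. Then $\E\sigma_i\le0$, so $\mu$ is a call rule. The claim is that $\E h_c(\pi)\ge\Phi(c)$.

Let $\psi_t(a)=\min(p_2,\max(a,t))$. The mean of $\psi_t(\pi_i)$ is continuous in $t$, nonpositive at $t=-p_1$ and nonnegative at $t=0$. Choose $t_i\in[-p_1,0]$ at which it vanishes, and put $t_0=0$. Then $\pi_i'=\psi_{t_i}(\pi_i)$ is a fair price, and $\pi_0'=0$. Label any pair so that $t_i\le t_j$. Since $\psi_t(a)$ is nondecreasing in both variables and $1$-Lipschitz in $a$,
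\[
\pi_i'-\pi_j'\le\psi_{t_j}(\pi_i)-\psi_{t_j}(\pi_j)\le(\pi_i-\pi_j)_+ .
\]
Both $\pi_i'-\pi_j'$ and $\pi_i-\pi_j$ have mean zero. As in \citep{Crandall1980}, it follows that
\[
\E|\pi_i'-\pi_j'|=2\,\E(\pi_i'-\pi_j')_+\le2\,\E(\pi_i-\pi_j)_+=\E|\pi_i-\pi_j| .
\]
So $\E h_c(\pi)\ge\E h_c(\pi')\ge\Phi(c)$.

\emph{Step 3: a manipulation that gains for every call set.} Consider the linear program that maximizes $\varphi$ over $\varphi\in\mathbb R$, $z\in\mathbb R^n$ and $v(S)\in B(c)$, subject to
\begin{equation}\label{eq:cert}
g(S):=z+v(S)\ge0,\qquad\sigma(S)\cdot g(S)\ge\varphi\qquad(S\in\mathcal S).
\end{equation}
Give these constraints the multipliers $\eta(S)\in\mathbb R^n_+$ and $\mu(S)\ge0$, and put $y(S)=\mu(S)\sigma(S)+\eta(S)$. The dual minimizes $\sum_Sh_c(y(S))$ subject to $\sum_S\mu(S)=1$ and $\sum_Sy(S)=0$. Both programs are feasible, so their values are equal and attained.

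If $\mu(S)=0$, then $\eta(S)$ can be transferred to a set of positive probability. This does not increase the objective, because $h_c$ is subadditive. After these transfers, $\pi(S)=y(S)/\mu(S)$ satisfies the hypotheses of Step 2 on the support of $\mu$. Therefore (\ref{eq:cert}) has a solution with $\varphi=\Phi(c)$.

\emph{Step 4: a chain of imitations.} Fix a large vector $b$. For $t\in[0,1]$, let one owner hold all meters, with network $tc\in\mathcal C$, baselines $b-tz$, loss $\lambda$ and $\bar x_i=w$. Let $u(t)\ge0$ be his payoff, and let $x$ and $v^t$ be his random reduction and movement. Firm delivery and $x_i\le w$ imply that $S=\{i:x_i>0\}$ belongs to $\mathcal S$.

The owner at $t+\varepsilon\le1$ can simulate this strategy. He produces the same readings with the movement $v^t+\varepsilon v(S)\in B((t+\varepsilon)c)$ and the reduction $x-\varepsilon g(S)$, which is feasible because $g\ge0$. Hence,
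\[
\frac{u(t+\varepsilon)-u(t)}{\varepsilon}\ge\E\sum_i\frac{\lambda(x_i)-\lambda(x_i-\varepsilon g_i(S))}{\varepsilon}.
\]
The sum is bounded in absolute value by a constant $C$ that does not depend on $t$ or $\varepsilon$. As $\varepsilon\downarrow0$, it tends to $\sigma(S)\cdot g(S)\ge\Phi(c)$. So $u(t)+Ct$ is nondecreasing and, by dominated convergence, $u'(t)\ge\Phi(c)$ almost everywhere. The increment of a nondecreasing function is at least the integral of its derivative. Thus $u(1)\ge u(0)+\Phi(c)\ge\Phi(c)$, and (\ref{eq:rent}) completes the proof.
\end{proof}

\section{Proofs of Proposition \ref{prop:cut} and the corollaries}\label{app:cor}

\begin{proof}[Proof of Proposition \ref{prop:cut}]
The standard threshold rounding of cuts is used. Given $\pi\in\Pi_\mu$, draw $\xi$ uniformly in $(-p_1,p_2)$, independently of $S$, and let $T=\{i:\pi_i(S)\ge\xi\}$. Then $T\supseteq S$, $\Prob(i\in T)=\rho^*$ and $(p_1+p_2)\E c(\partial T)=\E h_c(\pi)$. Conversely, given $T$, the prices $\pi_i(S)=\E[\sigma_i(T)\mid S]$ are fair. By Jensen's inequality, $\E h_c(\pi)\le\E h_c(\sigma(T))=(p_1+p_2)\E c(\partial T)$.
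\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:map}]
The function $\Phi$ is nondecreasing in the capacities, so the value is $\Phi(c)$ by Theorem \ref{thm:convex}. Formula (\ref{eq:Phi}) follows from Proposition \ref{prop:cut}, because the law of any $T$ in (\ref{eq:Phi}) is itself a call rule.

(a) Every such $T$ has $c(\partial T)\ge\phi(c)\,m\,(1-|T|/n)$. Take expectations and use $(p_1+p_2)(1-\rho^*)=p_2$.

(b) Suppose that the meters are ordered so that each initial segment has cut capacity at most $W$. Place them in this order at unit distances on a circle of length $n$. Let $T$ consist of those in a uniformly random half-open arc of length $\rho^*n$. Then $T$ is feasible in (\ref{eq:Phi}) and $c(\partial T)\le2W$.

A planar graph on $s$ vertices has $O(\sqrt s)$ vertices whose removal leaves components of at most $2s/3$ vertices \citep{Lipton1979}. In a tree, one vertex suffices. List this separator first and then the components one after another, each ordered recursively. An initial segment splits at most one component, so $W(s)\le W(2s/3)+\Delta\cdot(\text{separator size})$. This gives both bounds.

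(c) For $p_1=p_2$ and $m=n/2$, every feasible $T$ has exactly $n/2$ elements almost surely, and a random side of any bisection is feasible. So $\Phi(c)$ is $2p_2$ times the minimum bisection, which is NP-hard to compute \citep{Garey1976}.

By \citet{Racke2008}, in the form given in \citep[Chapter 15]{Williamson2011}, one can compute in polynomial time capacitated trees $c^j$ on $\mathcal I$ and convex weights $\alpha_j$ such that, for all $T$,
\[
c(\partial T)\le c^j(\partial T)\ \text{ for all } j,\qquad\sum_j\alpha_jc^j(\partial T)\le O(\log n)\,c(\partial T).
\]
On a tree, (\ref{eq:Phi}) is a linear program in the law of $T$, with $n+1$ equality constraints. Separation for its dual asks to minimize $c^j(\partial T)+\sum_{i\in T}z_i$ over $|T|\ge m$. Dynamic programming over subtrees and cardinalities does this in polynomial time. The ellipsoid method therefore finds an optimal law with polynomial support. The best of these laws has $R_\mu(c)\le\min_j\Phi(c^j)\le O(\log n)\Phi(c)$.
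\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:degree}]
Take the uniform rule with the prices (\ref{eq:simple}). Then $\E|\pi_i-\pi_j|=2p_2m/(n-1)$ for two meters, and $\E|\pi_i|=2p_2m/n$. A link between meters counts in two degrees, and an outside link in one. This gives both upper bounds.

Both families are compact and convex, so Theorem \ref{thm:convex} applies. The closed network with all $c_{ij}=\Delta/(n-1)$ has $\phi=n\Delta/(n-1)$, and Corollary \ref{cor:map}(a) gives the first lower bound. For the second, take $c_{i0}=\Delta$ for all $i$. Fair prices satisfy $\E|\pi_i|=2\E(\pi_i)_+\ge2p_2\,\mu(i\in S)$, and $\sum_i\mu(i\in S)\ge m$.
\end{proof}

The last two proofs use the following fact. For any call rule $\mu$ and closed network $c$, some relabeling $c'$ of $c$ satisfies
\begin{equation}\label{eq:sym}
R_\mu(c')\ge R_{\mathrm{unif}}(c),
\end{equation}
where the right side refers to the uniform rule. To see this, draw a uniformly random relabeling $c'$ and an optimal pair $S\subseteq T$ for $R_\mu(c')$ in Proposition \ref{prop:cut}. Replace $S$ by a uniformly random $m$-subset of it, and undo the relabeling on both sets. The result is a feasible pair for $R_{\mathrm{unif}}(c)$, and its cost is the average of $R_\mu(c')$.

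\begin{proof}[Proof of Corollary \ref{cor:groups}]
Use the uniform rule. Let $H$ be a set of $k$ meters, $i\in H$ and $Y=|S\cap H|$. Then $F_j=\Prob(i\notin S,\,Y\le j)$. Every event $A\subseteq\{i\notin S\}$ of probability $1-\rho^*$ satisfies
\begin{equation}\label{eq:tail}
\E[Y\one_A]=\sum_{j=0}^{k-2}\Prob(A,\,Y>j)\ge(k-1)\theta_k ,
\end{equation}
with equality if $A$ collects the smallest values of $Y$ within $\{i\notin S\}$.

For the upper bound, enlarge a component to a set $H$ of $k$ meters. Let $\xi$ be uniform on $(0,1)$ and independent of $S$. Put $T_H=S\cap H$ if $Y+\xi<y_0$, and $T_H=H$ otherwise. Since $\Prob(i\notin S)\ge1-\rho^*$, the level $y_0$ can be chosen so that $\Prob(i\notin T_H)=1-\rho^*$, and by symmetry it is the same for all $i\in H$. Equality holds in (\ref{eq:tail}) for $A=\{i\notin T_H\}$. By symmetry again, $T_H$ separates each pair in $H$ with probability $2\theta_k$. Let $T$ agree with $T_H$ on the component, and do the same for every component. The total capacity is at most $n\Delta/2$, so $R_{\mathrm{unif}}(c)\le(p_1+p_2)n\Delta\theta_k$ for every $\Delta$.

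For the lower bound, let $\Delta'=\min(\Delta,w/2)$. Take $\lfloor n/k\rfloor$ disjoint cliques of size $k$, with capacity $\Delta'/(k-1)$ on each link. If a meter of the clique $H$ is not in $T$, it has at least $Y$ links into $T$. By (\ref{eq:tail}), $\E c(\partial T)\ge k\lfloor n/k\rfloor\Delta'\theta_k$. By (\ref{eq:sym}) and Theorem \ref{thm:dominance}, the value is at least $p_1+p_2$ times this amount. The two bounds agree when $\Delta\le w/2$ and $k$ divides $n$. In all cases, both vanish exactly when $F_0\ge1-\rho^*$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ring}]
If the order is known, the random arc in the proof of Corollary \ref{cor:map}(b) cuts at most two links. If it is unknown, Theorem \ref{thm:dominance} and (\ref{eq:sym}) reduce the claim to the uniform rule on the full ring. Take $\lfloor n/k\rfloor$ disjoint paths of $k$ meters. The set $S$ misses a given path with probability at most $(1-m/n)^k\le(1-\rho^*)/2$. The set $T$ contains the whole path with probability at most $\rho^*$. So $T$ cuts a link of the path with probability at least $(1-\rho^*)/2$. Summing over the paths and applying Proposition \ref{prop:cut} gives the bound.
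\end{proof}

\end{document}
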